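\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=0.8in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.5em}

\newcommand{\R}{\mathbb R}
\newcommand{\Hc}{\mathcal H}
\newcommand{\E}{\mathcal E}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Dry Friction Can Destabilize Explicit Hessian-Driven Damping:
Limit Cycles and Sharp Convergence Thresholds}
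\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the inertial inclusion
$$
\ddot x+\gamma\dot x+\partial\phi(\dot x)
+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0,
$$
where $\gamma,\beta>0$, $\phi$ is a dry-friction potential, and
$\nabla^2f\succeq-\kappa\Id$. For a coercive analytic $f$ on $\R^d$, all
trajectories converge if the dry friction is removed, if the Hessian term is
removed, or if that term is made implicit. We show that the three dampings
together can sustain a periodic motion. For $\phi=r\norm{\cdot}$, all
trajectories have finite length when $\beta\kappa<\gamma+\sqrt\kappa$, and
for all parameters in dimension one. In every dimension $d\geq2$, some
coercive analytic $f$ produces an attracting limit cycle as soon as
$\beta\kappa\geq\gamma+C_0\sqrt\kappa$, with $C_0$ an absolute constant.
The associated proximal algorithm then fails to converge, on an open set of
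initial data, for every small step size. When the dimension and the friction
law are free, we obtain exact thresholds. The condition
$\beta\kappa\leq\gamma$ is necessary and sufficient for convergence under
all dry-friction laws. If $\beta\gamma\leq1$, the threshold for the laws
satisfying $\theta\phi(-v)\leq\phi(v)$ is $\beta\kappa=(1+\theta)\gamma$.
For norms, it is therefore $\beta\kappa=2\gamma$.
\end{abstract}

\tableofcontents

% ======================================================================
\section{Introduction}

Viscous damping, dry friction, and Hessian-driven damping are three standard
devices for bringing an inertial gradient system to rest. Dry friction gives
trajectories of finite length, and often finite-time stabilization, without
convexity of the potential \cite{AAC}. Explicit Hessian-driven damping goes
back to Alvarez, Attouch, Bolte, and Redont \cite{AABR}. They proved that,
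for an analytic $f$ on $\R^d$ and for all $\gamma,\beta>0$, every bounded
solution of
$\ddot x+\gamma\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0$ converges.
Further nonconvex results for this equation can be found in \cite{CBFP,MFO}.

Adly and Attouch \cite{AA20,AA21} combined the three dampings in the system
\begin{equation}
\tag{EH}\label{EH}
\ddot x+\gamma\dot x+\partial\phi(\dot x)
+\beta\nabla^2f(x)\dot x+\nabla f(x)\ni0.
\end{equation}
Later variants let the friction act on $\dot x+\beta\nabla f(x)$
\cite{ABC,AAL} or add a line search \cite{NEYL}. Recently, Adly \cite{Adly}
compared \eqref{EH} with the implicit system
\begin{equation}
\tag{IH}\label{IH}
\ddot x+\gamma\dot x+\partial\phi(\dot x)+\nabla f(x+\beta\dot x)\ni0.
\end{equation}
The two systems are identical for quadratic $f$, and their solutions are
$O(\beta^2)$ apart on bounded time intervals.

The hypotheses of \cite{Adly} are not the same for the two systems. Every
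trajectory of \eqref{IH} has finite length, whatever the value of $\beta$.
For \eqref{EH}, it is assumed that $\nabla^2f\succeq-\kappa\Id$ with
$\beta\kappa<\gamma$, so that the mechanical energy decreases. This is the
weakest condition for \eqref{EH} that we have found in the literature. No
such condition is needed for \eqref{IH}, for quadratic $f$, or in the
absence of dry friction, and one might expect it to be an artifact of the
proof. We therefore ask: can the addition of dry friction destroy the
convergence of explicit Hessian-driven damping, and if so, how much negative
curvature does it take? To our knowledge, this question has not been
considered before.

The answer to the first part is positive, already for the isotropic law
$\phi=r\norm{\cdot}$ in the plane. For all $\gamma,\beta,r>0$, we construct
a coercive analytic potential for which \eqref{EH} has an exponentially
attracting limit cycle. Such a cycle can also be created near any critical
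point of any smooth planar potential by a perturbation that is small in
$C^1$. It traps the explicit proximal algorithm for all small step sizes,
whereas the implicit algorithm converges.

The answer to the second part depends on the symmetry of the friction law.
We say that $\phi$ is $\theta$-symmetric, with $0<\theta\leq1$, if
$\theta\phi(-v)\leq\phi(v)$ for all $v$. Norms are $1$-symmetric, and by
convention every $\phi$ is $0$-symmetric. In terms of the excess
$$
a=\beta\kappa-\gamma,
$$
our results are the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Friction law & Finite length always holds & A cycle exists\\
\hline
arbitrary & $a\leq0$ & $a>0$\\
$\theta$-symmetric, $\beta\gamma\leq1$ & $a<\theta\gamma$ & $a>\theta\gamma$\\
$\theta$-symmetric, $\beta\gamma>1$ & $a<\theta\sqrt{\kappa/(1+\theta)}$
 & $a>\min\{\theta\gamma,2\sqrt\kappa\}$\\
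$r\norm{\cdot}$, dimension at least two & $a<\sqrt\kappa$
 & $a\geq C_0\sqrt\kappa$\\
$r|\cdot|$, dimension one & every $a$ & never\\
\hline
\end{tabular}
\end{center}
Only the entry $a\leq0$ follows from the known energy inequality. In the
first three rows, the dimension and the friction law of the counterexample
depend on the parameters.

Several of our tools come from control theory. The convergence proof for
$\theta$-symmetric laws applies an exponential filter to the equation. It is
a time-domain multiplier argument in the sense of O'Shea, Zames, and Falb
\cite{ZF}, whose theory also allows more multipliers for odd nonlinearities.
Extensions to friction and to asymmetric nonlinearities appear in
\cite{Rantzer,HCA}. Periodic counterexamples attached to the failure of such
multipliers were constructed in discrete time in \cite{SC,KS}, and
rotation-invariant cycles were used for the heavy-ball method in \cite{GTD}.
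We borrow the idea of realizing prescribed correlations by rotations. Here
two convex functions, one of the position and one of the velocity, have to
be interpolated along the same continuous orbit. This method does not apply
to $r\norm{\cdot}$, which acts as a viscous damping on orbits of constant
speed. For that law we use an orbit of variable speed, and we stabilize it
through the curvature of $f$ in the normal direction.

Section~\ref{sec:conv} contains the convergence results.
Section~\ref{sec:cycles} constructs the attracting cycles and treats the
proximal algorithm. Section~\ref{sec:sharp} establishes the exact
thresholds. An approximation lemma is deferred to the appendix.

% ======================================================================
\section{Convergence Beyond the Mechanical Energy}
\label{sec:conv}

\subsection{Setting and Consequences of Finite Length}

Throughout, $\Hc$ is a real Hilbert space, $\gamma,\beta>0$,
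$\kappa\geq0$, and $a=\beta\kappa-\gamma$. We work under the hypotheses of
\cite{Adly}, without the restriction on $\beta\kappa$.

\begin{assumption}\label{ass}
The function $f\in C^2(\Hc)$ is bounded from below, its Hessian is bounded
and Lipschitz continuous on bounded sets, and
$\nabla^2f\succeq-\kappa\Id$. The function $\phi:\Hc\to[0,+\infty]$ is
convex and lower semicontinuous, $\phi(0)=0$, and $\phi\geq r\norm{\cdot}$
for some $r>0$.
\end{assumption}

For $x_0\in\Hc$ and $v_0\in\operatorname{Dom}\partial\phi$, system
\eqref{EH} has a unique maximal strong solution, which can be continued as
long as $(x,\dot x)$ stays bounded; see \cite[Chapter~III]{Brezis} and
\cite[Section~3.1]{Adly}. We write $v=\dot x$ and $g=\nabla f(x)$. The
velocity is locally Lipschitz continuous, and there is a locally bounded
selection $\xi(t)\in\partial\phi(v(t))$ such that, almost everywhere,
\begin{equation}\label{eq:sel}
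\dot v+\gamma v+\xi+g+\beta\dot g=0.
\end{equation}
The mechanical energy $\E_0=f(x)-\inf f+\frac12\norm v^2$ satisfies
\begin{equation}\label{eq:mech}
\dot\E_0\leq a\norm v^2-\ip{\xi}{v},
\qquad \ip\xi v\geq\phi(v)\geq r\norm v.
\end{equation}
In particular $\dot\E_0\leq2|a|\E_0$, so solutions are global for every
value of $a$.

The next lemma, whose proof adapts \cite[Section~2.3]{Adly}, reduces the
asymptotic analysis to a length estimate.

\begin{lemma}\label{lem:length}
Under Assumption~\ref{ass}, suppose that $v\in L^1(0,+\infty;\Hc)$. Then
$x(t)$ converges strongly to some $x_\infty$, $v(t)\to0$, and
$-\nabla f(x_\infty)\in\partial\phi(0)$. If this vector is interior to
$\partial\phi(0)$, the trajectory stops in finite time.
\end{lemma}

\begin{proof}
The existence of $x_\infty$ is clear. Put $p=-\nabla f(x_\infty)$,
$q=-g-\beta\dot g$, and $w=(\gamma\Id+\partial\phi)^{-1}p$. Strong
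monotonicity gives
$$
\norm{v(t)-w}\leq e^{-\gamma t}\norm{v_0-w}
+\int_0^te^{-\gamma(t-s)}\norm{q(s)-p}\,ds.
$$
We have $\norm{q-p}\leq\norm{g+p}+C\norm v$, where the first term tends to
zero and the second is integrable. Hence $v(t)\to w$, and $w=0$ since
$v\in L^1$. It follows that $p\in\partial\phi(0)$ and $q(t)\to p$. In the
interior case, $\partial\phi(0)$ contains a ball of fixed radius
$\varepsilon>0$ around $q(t)$ for large $t$. Then
$\frac d{dt}\norm v\leq-\varepsilon$ at almost every large $t$ with
$v(t)\neq0$, which proves the last assertion.
\end{proof}

\subsection{Isotropic Friction}

For $\phi=r\norm\cdot$, we add a friction term to the energy of
\cite{AABR} and set
$$
\E_1=(1+\beta\gamma)\bigl(f(x)-\inf f\bigr)
+\frac12\norm{v+\beta g}^2+\beta r\norm v.
$$

\begin{theorem}\label{thm:iso}
Let Assumption~\ref{ass} hold with $\phi=r\norm\cdot$. Every trajectory of
\eqref{EH} has finite length in each of the following cases:
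\begin{enumerate}
\item $\beta\kappa<\gamma+\sqrt\kappa$;
\item $\Hc=\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The derivative of $v+\beta g$ is $-\gamma v-\xi-g$. Therefore
\begin{equation}\label{eq:din}
\frac d{dt}\Bigl[(1+\beta\gamma)f(x)+\frac12\norm{v+\beta g}^2\Bigr]
=-\gamma\norm v^2-\beta\norm g^2-\ip{\xi}{v+\beta g}.
\end{equation}
By the convex chain rule and \eqref{eq:sel},
$$
r\frac d{dt}\norm v=\ip\xi{\dot v}
=-\gamma r\norm v-\ip\xi{\xi+g}-\beta\ip\xi{\dot g}.
$$
These two identities give
\begin{equation}\label{eq:E1}
\dot\E_1=-\gamma\norm v^2-(1+\beta\gamma)r\norm v
-\beta\norm{g+\xi}^2-\beta^2\ip\xi{\dot g}.
\end{equation}

(i) If $a\leq0$, use \eqref{eq:mech}. Let $a>0$. Since $\xi=rv/\norm v$ when
$v\neq0$, and $\dot g=0$ when $v=0$, we have
$\ip\xi{\dot g}\geq-\kappa r\norm v$. Thus
$\dot\E_1\leq-\gamma\norm v^2-(1-\beta a)r\norm v$. Using \eqref{eq:mech}
and $a+\gamma=\beta\kappa$, we find
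$$
\frac d{dt}(a\E_1+\gamma\E_0)\leq-\beta(\kappa-a^2)\,r\norm v.
$$
Both energies are nonnegative and $a^2<\kappa$, so $v\in L^1$.

(ii) Suppose first that $v$ has arbitrarily large zeros. Let $t_1<t_2$ be
two zeros with $v\neq0$ on $(t_1,t_2)$. On this interval $\xi=\pm r$ is
constant, and $\xi\dot v(t_1+)\geq0\geq\xi\dot v(t_2-)$. At both endpoints
$\dot v=-\xi-g$, so $\xi g(t_1)\leq-r^2\leq\xi g(t_2)$. Hence
$\int_{t_1}^{t_2}\xi\dot g\geq0$. Summing over such intervals, we see that
$\int_{T_0}^T\xi\dot g\geq0$ for any two zeros $T_0<T$. Then \eqref{eq:E1}
gives $r\int_{T_0}^T|v|\leq\E_1(T_0)$, and we let $T\to+\infty$.

Otherwise $v$ eventually has a constant sign, and $\xi$ is eventually
constant. The trajectory then solves the equation without dry friction for
$\tilde f(x)=f(x)+\xi x$. Identity \eqref{eq:din}, written for that
equation, bounds $\tilde f(x(t))$ from above. Since $f$ is bounded from
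below, the nondecreasing function $\xi x(t)$ is bounded.
\end{proof}

\subsection{Partially Symmetric Friction}

For other laws, $\xi$ is not parallel to $v$, and $\ip\xi{\dot g}$ is not
controlled by $\kappa$. We replace \eqref{eq:E1} by an estimate involving
the past of the trajectory.

\begin{theorem}\label{thm:sym}
Let Assumption~\ref{ass} hold, and let $\phi$ be $\theta$-symmetric with
$\theta\in[0,1]$. Every trajectory of \eqref{EH} has finite length in each
of the following cases:
\begin{enumerate}
\item $a\leq0$;
\item $\beta\gamma\leq1$ and $a<\theta\gamma$;
\item $\beta\gamma>1$ and $a<\theta\sqrt{\kappa/(1+\theta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (i) follows from \eqref{eq:mech}. We may thus assume $a>0$, and then
$\theta>0$. We first choose $\tau,\mu>0$ such that
\begin{equation}\label{eq:taumu}
\tau\leq\beta,\qquad \mu=\tau\kappa-a,\qquad \mu\tau\leq1,\qquad
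a<\theta\mu.
\end{equation}
In case (ii), take $\tau=\beta$ and $\mu=\gamma$. In case (iii), let $\mu$
be the positive root of $z^2+az-\kappa$ and take $\tau=1/\mu$. This
polynomial is negative at $1/\beta$ and at $a/\theta$, which gives
\eqref{eq:taumu}.

The function $F=f+\frac\kappa2\norm\cdot^2$ is convex. With
$G=\nabla F(x)$, equation \eqref{eq:sel} reads
$$
\dot v+\mu v+\xi+g+\tau\dot g+(\beta-\tau)\dot G=0.
$$
Apply the filter $(Kz)(t)=\tau^{-1}\int_0^te^{-(t-s)/\tau}z(s)\,ds$, which
satisfies $\tau K\dot z=z-Kz-e^{-t/\tau}z(0)$. With $m=Kv$ and
$c=g(0)+v_0/\tau$, we obtain
\begin{equation}\label{eq:filtered}
\dot m+\mu m+K\xi+g+(\beta-\tau)K\dot G=e^{-t/\tau}c.
\end{equation}
We test this equation with $v$ on $[0,T]$ and estimate three terms.

First, $v=m+\tau\dot m$, so that
$$
\ip{\dot m+\mu m}{v}=\mu\norm v^2
+(1-\mu\tau)\Bigl(\tau\norm{\dot m}^2+\frac12\frac d{dt}\norm m^2\Bigr).
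$$
Since $m(0)=0$, the integral of this term is at least
$\mu\int_0^T\norm v^2$.

Second, let $D(t,s)=F(x(t))-F(x(s))-\ip{G(s)}{x(t)-x(s)}\geq0$ and
$$
\mathcal D(t)=e^{-t/\tau}D(t,0)
+\frac1\tau\int_0^te^{-(t-s)/\tau}D(t,s)\,ds.
$$
From $D(t,t)=0$ and $\partial_tD(t,s)=\ip{G(t)-G(s)}{v(t)}$, we get
$\dot{\mathcal D}+\mathcal D/\tau=\tau\ip{K\dot G}{v}$. As
$\mathcal D\geq0=\mathcal D(0)$, it follows that
$\int_0^T\ip{K\dot G}v\geq0$.

Third, the conjugate $\phi^*$ is nonnegative and vanishes at $0$. The vector
$(K\xi)(t)$ is an average of $0$ and of past values of $\xi$. Jensen's
inequality gives $\phi^*(K\xi)\leq K(\phi^*(\xi))$, whence
$\int_0^T\phi^*(K\xi)\leq\int_0^T\phi^*(\xi)$. By the Fenchel inequality,
$\theta$-symmetry, and the equality $\phi(v)+\phi^*(\xi)=\ip\xi v$,
$$
-\int_0^T\ip{K\xi}v\leq\int_0^T\bigl(\phi(-v)+\phi^*(\xi)\bigr)
\leq\frac1\theta\int_0^T\ip\xi v.
$$

Set $V_T=\max_{[0,T]}\norm v$. The three estimates and \eqref{eq:filtered}
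yield
$$
f(x(T))-f(x_0)+\mu\int_0^T\norm v^2
\leq\frac1\theta\int_0^T\ip\xi v+\tau\norm cV_T.
$$
Multiply by $\rho=a/\mu<\theta$ and add the integral of \eqref{eq:mech}. The
integrals of $\norm v^2$ cancel, and
$$
\E_0(T)+\Bigl(1-\frac\rho\theta\Bigr)r\int_0^T\norm v
\leq(1+\rho)\E_0(0)+\rho\tau\norm cV_T.
$$
This holds for every $T$, and the right-hand side is nondecreasing in $T$.
It therefore bounds $V_T^2/2$. Consequently $V_T$ is bounded independently
of $T$, and so is $\int_0^T\norm v$.
\end{proof}

% ======================================================================
\section{Attracting Limit Cycles under Isotropic Friction}
\label{sec:cycles}

In this section $\phi=r\norm\cdot$ on $\R^d$ and $f$ is smooth. On
$\{v\neq0\}$, system \eqref{EH} is then a smooth differential equation.

\begin{definition}
An \emph{attracting cycle} is a periodic solution whose velocity never
vanishes and whose Floquet multipliers, apart from one multiplier equal to
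$1$, lie in the open unit disk.
\end{definition}

We use two classical consequences of the contraction of the Poincar\'e map.
Such a cycle attracts a neighborhood of its orbit in phase space at an
exponential rate, and it persists under $C^1$-small perturbations of the
vector field near the orbit.

\begin{theorem}\label{thm:cycle}
There is an absolute constant $C_0$ such that the following holds for all
$\gamma,\beta,r>0$.
\begin{enumerate}
\item If $\beta\kappa\geq\gamma+C_0\sqrt\kappa$ and $d\geq2$, there is a
coercive real-analytic function $f$ on $\R^d$, with bounded Hessian and
$\nabla^2f\succeq-\kappa\Id$, for which \eqref{EH} has an attracting cycle.
\item Let $\bar x$ be a critical point of $f_0\in C^\infty(\R^2)$, and let
$\delta>0$. There is a smooth function $f_1$, supported in the disk of
center $\bar x$ and radius $\delta$, such that
$\norm{f_1}_{C^1}\leq\delta$ and \eqref{EH} with $f=f_0+f_1$ has an
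attracting cycle in that disk.
\end{enumerate}
\end{theorem}

Both assertions will follow by rescaling from one attracting cycle of the
parameter-free equation
\begin{equation}\label{eq:model}
\ddot X+\frac{\dot X}{\norm{\dot X}}+\nabla^2U(X)\dot X=0
\qquad\text{in }\R^2.
\end{equation}

\subsection{A Periodic Orbit of the Model Equation}

With $P=\dot X+\nabla U(X)$, equation \eqref{eq:model} becomes
\begin{equation}\label{eq:XP}
\dot X=P-\nabla U(X),\qquad \dot P=-\dot X/\norm{\dot X}.
\end{equation}
We prescribe $P$ first, then $X$, and finally $U$.

Let $P(t)$ be the counterclockwise arclength parametrization of a
noncircular ellipse centered at the origin, and let $T$ be its length. Put
$u=-\dot P$, and let $n$ be the rotation of $u$ by $\pi/2$. Then
$$
\dot u=\omega n,\qquad \dot n=-\omega u,\qquad u(t+T/2)=-u(t),
$$
where $\omega(t)>0$ is the curvature of the ellipse. The function
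$\psi=\ip Pu=-\frac12\frac d{dt}\norm P^2$ is analytic and $T/2$-periodic,
has mean zero, and is not identically zero. Fix $c_1>0$ with
$c_1\max|\psi|<1$, and set
$$
s=c_2(1+c_1\psi),\qquad
c_2=\frac{c_1\int_0^T\psi^2}{\int_0^T(1+c_1\psi)^2}.
$$
The function $s$ is positive, analytic, and nonconstant, and
$\int_0^T(s\psi-s^2)=0$. Hence $s\psi-s^2$ has a $T$-periodic primitive
$U_0$.

Define $X(t)=\int_0^tsu$. Since $su$ changes sign after half a period, $X$
is $T$-periodic. Its unit tangent $u$ turns strictly monotonically through
the angle $2\pi$, so $X$ describes an embedded convex curve. Let $\chi$ be a
smooth cutoff equal to $1$ near $0$, with support small enough for
$(t,y)\mapsto X(t)+yn(t)$ to give tubular coordinates. For any smooth
$T$-periodic function $\lambda$, define $U\in C_c^\infty(\R^2)$ by
\begin{equation}\label{eq:U}
U\bigl(X(t)+yn(t)\bigr)=\chi(y)\Bigl[U_0(t)+y\ip{P(t)}{n(t)}
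+\frac{y^2}2\Bigl(\lambda(t)-\frac1{s(t)}\Bigr)\Bigr],
\end{equation}
and $U=0$ outside the tube. Along the curve,
$\nabla U=(\psi-s)u+\ip Pn\,n=P-\dot X$. Thus $(X,P)$ solves \eqref{eq:XP}
for every choice of $\lambda$.

\subsection{Stabilization by the Normal Curvature}

Let $H=\nabla^2U(X(t))$. From $H\dot X=\dot P-\ddot X$ we get
$\ip{Hu}n=-\omega$. By symmetry of $H$ and \eqref{eq:U},
$$
Hn=-\omega u+(\lambda-1/s)n.
$$
The linearization of \eqref{eq:XP} along the orbit is
$$
\dot Y=Q-HY,\qquad \dot Q=-s^{-1}\ip{\dot Y}n\,n,
$$
and it has the periodic solution $(\dot X,\dot P)$. We make the invertible
periodic change of variables
$$
Y=\alpha\dot X+yn,\qquad Q=\alpha\dot P+z_1u+(z_2-y/s)n.
$$
The first equation gives $s\dot\alpha=z_1+2\omega y$ and
$\dot y=z_2-\lambda y$. The second gives
$$
\frac d{dt}(z_1u+z_2n)
=\Bigl(\dot\alpha-\frac{\omega y}s\Bigr)u-\frac{\dot s}{s^2}\,y\,n.
$$
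The nontrivial Floquet multipliers are therefore those of
\begin{equation}\label{eq:lin}
\frac d{dt}\begin{pmatrix}z_1\\z_2\\y\end{pmatrix}
=\begin{pmatrix}
1/s&\omega&\omega/s\\
-\omega&0&-\dot s/s^2\\
0&1&-\lambda
\end{pmatrix}
\begin{pmatrix}z_1\\z_2\\y\end{pmatrix}.
\end{equation}

We regard $\lambda$ as a control. The next proof uses short pulses to
enlarge the set of available transformations, as in the saturation method
of geometric control \cite{Jurdjevic}.

\begin{lemma}\label{lem:stab}
There is a smooth $T$-periodic function $\lambda$ for which all Floquet
multipliers of \eqref{eq:lin} lie in the open unit disk.
\end{lemma}

\begin{proof}
Let $\Phi_\lambda(t',t)$ be the transition matrix of \eqref{eq:lin}. For
$t<t'$, let $\Sc(t',t)$ be the closure of
$\{\Phi_\lambda(t',t):\lambda\in L^1(t,t')\}$. Concatenation of controls
gives $\Sc(t'',t')\Sc(t',t)\subseteq\Sc(t'',t)$. Call a matrix $J$
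\emph{admissible at $t$} if $\Sc(t',t)J\subseteq\Sc(t',t)$ for all $t'>t$.
Products and limits of admissible matrices are admissible.

For $c>0$, the matrix $D_c=\operatorname{diag}(1,1,c)$ is admissible at
every time. Indeed, adding $-h^{-1}\log c$ to $\lambda$ on $[t,t+h]$
produces a transition matrix that tends to $\Phi_\lambda(t',t)D_c$ as
$h\downarrow0$. By closedness, $D_0$ is admissible too. It follows that
$$
\Phi_\lambda(t',t+h)\,D_c\,\Phi_0(t+h,t)\,D_{1/c}\in\Sc(t',t)
\qquad(c>0,\ 0<h<t'-t).
$$
Let $h\downarrow0$, first with $c=1/h$ and then with $c=h/\sigma$, where
$\sigma>0$ is fixed. The first-order expansion of $\Phi_0(t+h,t)$ shows that
$$
L=\begin{pmatrix}1&0&0\\0&1&0\\0&1&1\end{pmatrix}
\quad\text{and}\quad
N_\sigma=\begin{pmatrix}
1&0&\sigma\omega/s\\0&1&-\sigma\dot s/s^2\\0&0&1
\end{pmatrix}
$$
are admissible at $t$, the coefficients being evaluated at $t$. If
$\dot s(t)>0$, we may take $\sigma=s^2/\dot s$. The admissible matrix
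$\Pi_t=D_0N_\sigma LD_0$ then has rank one:
$$
\Pi_t(z_1,z_2,y)=\Bigl(z_1+\frac{\omega(t)s(t)}{\dot s(t)}z_2,\ 0,\ 0\Bigr).
$$

Let $t_*$ be a maximum point of $s$. Since $s$ is analytic and nonconstant,
$\dot s>0$ on $[t_1,t_*)$ for every $t_1<t_*$ close to $t_*$. Let
$(z_1,z_2,y)$ solve \eqref{eq:lin} with $\lambda=0$ and value $(1,0,0)$ at
$t_1$. Then
$$
z_2(t_*)=-\omega(t_*)(t_*-t_1)+O\bigl((t_*-t_1)^2\bigr),
$$
and we fix $t_1$ so that $z_2(t_*)<0$. The function
$\dot sz_1+\omega sz_2$ is positive at $t_1$ and negative at $t_*$. It
vanishes at some $t_2\in(t_1,t_*)$, which means that
$\Pi_{t_2}\Phi_0(t_2,t_1)\Pi_{t_1}=0$. Consequently,
$$
0=\Phi_0(t_1+T,t_2)\,\Pi_{t_2}\,\Phi_0(t_2,t_1)\,\Pi_{t_1}
\in\Sc(t_1+T,t_1).
$$
Thus $\norm{\Phi_\lambda(t_1+T,t_1)}<1$ for some $\lambda\in L^1$. The
transition matrix depends continuously on $\lambda\in L^1$, so we may take
$\lambda\in C_c^\infty(t_1,t_1+T)$ and extend it periodically.
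\end{proof}

\subsection{Return to the Original System}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Fix, once and for all, the function $U$ given by \eqref{eq:U} and
Lemma~\ref{lem:stab}, and let $M=\max\norm{\nabla^2U}>0$. Equation
\eqref{eq:model} has an attracting cycle. For $\varepsilon>0$ and a smooth
function $V$, the substitution
\begin{equation}\label{eq:scale}
x(t)=r\varepsilon^2X(t/\varepsilon),\qquad
f(x)=\frac{r^2\varepsilon^3}\beta\,V\Bigl(\frac x{r\varepsilon^2}\Bigr)
\end{equation}
gives $\nabla^2f=(\beta\varepsilon)^{-1}\nabla^2V$ and transforms
\eqref{EH} into
\begin{equation}\label{eq:scaled}
\ddot X+\frac{\dot X}{\norm{\dot X}}+\nabla^2V(X)\dot X
+\varepsilon\gamma\dot X+\frac\varepsilon\beta\nabla V(X)=0.
\end{equation}

(i) Take $\varepsilon=M/a$ and
$V=U-\frac{\varepsilon\gamma}2\norm\cdot^2+\Theta$. Here $\Theta$ is a
smooth convex function that vanishes near the cycle and equals
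$(1+\varepsilon\gamma)\norm\cdot^2$, up to a constant, outside a compact
set. Then $f$ is coercive, its Hessian is bounded, and
$$
\nabla^2f\succeq-\frac{M+\varepsilon\gamma}{\beta\varepsilon}\,\Id
=-\kappa\Id.
$$
Near the cycle, \eqref{eq:scaled} is equation \eqref{eq:model} with the
additional term
$\frac\varepsilon\beta\nabla U(X)-\frac{\varepsilon^2\gamma}\beta X$. Since
$a\leq\beta\kappa$ and $\gamma\leq\beta\kappa$,
$$
\frac\varepsilon\beta\leq\frac{M\kappa}{a^2}\leq\frac M{C_0^2},\qquad
\frac{\varepsilon^2\gamma}\beta\leq\frac{M^2\kappa}{a^2}
\leq\frac{M^2}{C_0^2}.
$$
The cycle therefore persists if $C_0$ is large enough, and this condition
depends only on $U$.

The function $f$ is the sum of a quadratic polynomial and a compactly
supported smooth function. Its convolution with a narrow Gaussian is
analytic and coercive, obeys the same Hessian bounds, and is close to $f$ in
$C^3$. The cycle persists again, which settles the case $d=2$.

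For $d>2$, add $\frac12(x_3^2+\dots+x_d^2)$ to $f$. Each new coordinate has
the decoupled linearized equation
$\ddot y+(\gamma+\beta+r/\norm{v(t)})\dot y+y=0$. Along a nonzero solution,
$y^2+\dot y^2$ decreases strictly over a period. The new multipliers thus
lie in the open unit disk.

(ii) We may assume $\bar x=0$. Define $f_1$ by \eqref{eq:scale} with $V=U$.
Its support has diameter $O(\varepsilon^2)$, and
$\norm{f_1}_{C^1}=O(\varepsilon)$. The function $f_0$ adds to
\eqref{eq:scaled} the term
$$
\varepsilon\beta\nabla^2f_0(r\varepsilon^2X)\dot X
+r^{-1}\nabla f_0(r\varepsilon^2X).
$$
As $\varepsilon\downarrow0$, the resulting vector field converges in $C^1$,
near the cycle, to that of \eqref{eq:model}. Any sufficiently small
$\varepsilon$ gives the conclusion.
\end{proof}

\begin{remark}
For the function in (i), the cycle is due to the interaction of dry friction
with the explicit Hessian term. Without dry friction, all trajectories are
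bounded by \eqref{eq:din} and converge by \cite{AABR}. If the Hessian term
is deleted or made implicit, all trajectories have finite length by
\cite[Section~2]{Adly}.

In (ii), take $f_0=0$ and $\delta<r$. Every point of the plane is then an
equilibrium whose force is interior to $\partial\phi(0)$. By
\cite[Section~2.3]{Adly}, every trajectory of \eqref{IH} stops in finite
time. Yet an open set of trajectories of \eqref{EH} has infinite length.
This is consistent with the $O(\beta^2)$ comparison of \cite{Adly}, in which
$f$ is fixed as $\beta\downarrow0$.
\end{remark}

\subsection{Consequence for the Proximal Algorithms}

The explicit scheme of \cite{AA20} and the implicit scheme of \cite{Adly}
both have the form
$$
v_{k+1}=\prox_{\frac h{1+h\gamma}\phi}
\Bigl(\frac{v_k-hG_k}{1+h\gamma}\Bigr),\qquad x_{k+1}=x_k+hv_{k+1},
$$
with the respective forces
$$
G_k^E=\nabla f(x_k)+\frac\beta h\bigl(\nabla f(x_k)-\nabla f(x_k-hv_k)\bigr),
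\qquad G_k^I=\nabla f(x_k+\beta v_k).
$$
If $f$ is bounded from below and $\nabla f$ is Lipschitz continuous, the
implicit scheme converges from all initial data for every sufficiently small
$h$ \cite[Section~4]{Adly}. The explicit scheme does not have this property.

\begin{corollary}
Let $f$ be given by Theorem~\ref{thm:cycle}\textup{(i)}. There are $h_0>0$
and a nonempty open set of data $(x_0,v_0)$ from which the explicit scheme
fails to converge for every $0<h\leq h_0$.
\end{corollary}

\begin{proof}
Let $\mathcal O$ be the cycle in phase space. There are $C\geq1$ and $c>0$
such that, for small $\rho$, a solution starting within $\rho$ of
$\mathcal O$ is within $C\rho e^{-ct}$ of $\mathcal O$ at time $t$. Fix such
a $\rho$ for which $\norm v$ is bounded away from zero on the closed
$(C+1)\rho$-neighborhood $\mathcal N$ of $\mathcal O$. Fix $S$ with
$Ce^{-cS}\leq1/2$.

For $\norm p>\sigma r$ one has $\prox_{\sigma\phi}(p)=p-\sigma rp/\norm p$.
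Uniformly on $\mathcal N$, one explicit step is therefore
$z\mapsto z+h\mathcal F(z)+O(h^2)$, where $\mathcal F$ is the vector field
of \eqref{EH}. By the discrete Gronwall lemma, iterates starting within
$\rho$ of $\mathcal O$ follow the flow with a uniform error $O(h)$ during
$\lceil S/h\rceil$ steps. For small $h$, they stay in $\mathcal N$ and end
within $\rho$ of $\mathcal O$. By induction they never leave $\mathcal N$,
and $\inf_k\norm{x_{k+1}-x_k}>0$.
\end{proof}

% ======================================================================
\section{Exact Thresholds for General Friction Laws}
\label{sec:sharp}

We now prove that cases (i) and (ii) of Theorem~\ref{thm:sym} are optimal.

\begin{theorem}\label{thm:sharp}
Let $\theta\in[0,1]$, $r>0$, and $a>\min\{\theta\gamma,2\sqrt\kappa\}$.
There are an integer $d$, a function $f\in C^\infty(\R^d)$ with quadratic
growth and bounded Hessian, and a finite, positively homogeneous,
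$\theta$-symmetric function $\phi$, such that Assumption~\ref{ass} holds and
\eqref{EH} has a nonconstant periodic solution. For $\theta=1$, the function
$\phi$ is a norm.
\end{theorem}

\subsection{Reduction to Scalar Inequalities}

In this section $\omega>0$ is a constant and $T=2\pi/\omega$. A smooth
$T$-periodic function $p$ is called a \emph{well} if $p(0)=0$, $p''(0)>0$,
and $p>0$ outside $T\mathbb Z$. Among periodic functions with
$p(0)=p'(0)=0$, the wells form an open set for the $C^2$ norm. For smooth
$T$-periodic functions $p$ and $W$, with $W$ of mean zero, put
$$
R[p,W](t)=p'(t)-\beta p''(t)+aW(t)+W'(t)-\kappa\int_0^tW.
$$
In the next lemma, $W$ becomes the autocorrelation of the velocity, $p$ a
Bregman distance along the orbit, and $R[p,W]$ the correlation between the
friction force and the velocity.

\begin{lemma}\label{lem:real}
Let $W(t)=\sum_{j=1}^Nw_j\cos j\omega t$ with all $w_j>0$. Let the well $p$
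be a trigonometric polynomial in $\omega t$ of degree at most $N$. Suppose
that $R=R[p,W]$ satisfies
\begin{equation}\label{eq:Rcond}
R(0)>0,\qquad R(t)\leq R(0),\qquad-\theta R(t)\leq R(0)\qquad(t\in\R).
\end{equation}
Then the conclusion of Theorem~\ref{thm:sharp} holds with $d=2N$.
\end{lemma}

\begin{proof}
Identify $\R^{2N}$ with $\mathbb C^N$, and let
$O_t=\operatorname{diag}(e^{ij\omega t})_{1\leq j\leq N}$. Set
$x(t)=O_tx_0$ with $x_0=(\sqrt{w_j}/(j\omega))_j$, and $v=\dot x$. Since all
$w_j$ are positive, there is a vector $G_0$ with
$\ip{G_0}{x(t)}=\bar p-p(t)$, where $\bar p$ is the mean of $p$. Define
\begin{equation}\label{eq:xi}
G(t)=O_tG_0,\qquad \xi=-\dot v+av+\kappa x-G-\beta\dot G.
\end{equation}
The inner products of $\dot v(0)$, $v(0)$, $x(0)$, $G(0)$, and $\dot G(0)$
with $v(t)$ are, respectively, $-W'$, $W$, $-\int_0^tW$, $-p'$, and $p''$.
As $O_t$ is a group of isometries,
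\begin{equation}\label{eq:corr}
\ip{\xi(s)}{v(t)}=R(t-s),\qquad \ip{G(s)}{x(t)-x(s)}=-p(t-s).
\end{equation}

We first construct $\phi$. With $r_0=R(0)/\sqrt{W(0)}$, let
$$
\phi(w)=\max\Bigl\{r_0\norm w,\ \max_s\ip{\xi(s)}w,\
\max_s\ip{-\theta\xi(s)}w\Bigr\}.
$$
This function is convex, positively homogeneous, and $\theta$-symmetric. By
\eqref{eq:Rcond} and \eqref{eq:corr},
$\phi(v(t))=R(0)=\ip{\xi(t)}{v(t)}$. Since $\ip{\xi(t)}\cdot\leq\phi$, we
conclude that $\xi(t)\in\partial\phi(v(t))$.

We next construct $f$. Since $p$ is a well, there is $c>0$ with
$p(t)\geq c\norm{x(t)-x(0)}^2$. The function
$$
F_0(z)=\max_s\Bigl\{\ip{G(s)}{z-x(s)}+\frac c2\norm{z-x(s)}^2\Bigr\}
$$
is $c$-strongly convex. For $z=x(t)$, the expression in braces vanishes at
$s=t$ and is at most $-p(t-s)/2$. Its maximum point is thus unique modulo
$T$ and nondegenerate. By the implicit function theorem, $F_0$ is smooth
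near the orbit and $\nabla F_0(x(t))=G(t)$. For large $M$, the $c$-strongly
convex function
$$
F_1=\max\{F_0,\ (c+\kappa)\norm\cdot^2-M\}
$$
equals $F_0$ near the orbit and is quadratic outside a ball.

We smooth $F_1$ as in \cite{Ghomi}. Let $\chi$ be a cutoff equal to $1$ near
the orbit, with compact support in an open set where $F_1$ is smooth. Let
$F_1^\varepsilon$ be a standard mollification, and set
$F=\chi F_1+(1-\chi)F_1^\varepsilon$. Near the support of $\chi$, $F$ tends
to $F_1$ in $C^2$ as $\varepsilon\downarrow0$. Elsewhere
$F=F_1^\varepsilon$. Hence $F$ is smooth and convex for small
$\varepsilon$.

The function $f=F-\frac\kappa2\norm\cdot^2$ has the required properties, and
$\nabla f(x(t))=G(t)-\kappa x(t)$. The definition of $\xi$ in \eqref{eq:xi}
is then exactly \eqref{eq:sel}. Finally, replacing $(x,f,\phi)$ by
$(\ell x,\ell^2f(\cdot/\ell),\ell\phi)$ with $\ell=r/r_0$ gives the
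prescribed constant $r$.
\end{proof}

If $W(0)=1$ and $p$ is a well, then $R(0)=a-\beta p''(0)$. Flattening $p$ at
the origin raises $R(0)$ almost to $a$. It is therefore enough to verify
\eqref{eq:Rcond} with $a$ in place of $R(0)$ and with strict inequalities.

\begin{lemma}\label{lem:spike}
Let $a>0$ and $W_1(t)=\cos\omega t$. Suppose that there is a well $p_1$ such
that $R_1=R[p_1,W_1]$ satisfies $R_1<a$ and $-\theta R_1<a$ on $\R$. Then
some pair $(p,W)$ satisfies the hypotheses of Lemma~\ref{lem:real}.
\end{lemma}

Appendix~\ref{app} contains the proof.

\subsection{Solution of the Scalar Problem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The hypothesis implies $a>0$. Let $J$ be an even $2\pi$-periodic
trigonometric polynomial of mean zero with $J(0)=1$. Set
$$
B=\frac{\gamma+\beta\omega^2}{1+\beta^2\omega^2},\qquad
A=\frac{a+B}{\beta\omega},\qquad
p_1(t)=\frac A\omega(1-\cos\omega t)
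+\frac B\omega\int_0^{\omega t}\bigl(\cos\sigma-J(\sigma)\bigr)\,d\sigma.
$$
These constants satisfy $B-\beta\omega A+a=0$ and
$A+\beta\omega B=\omega+\kappa/\omega$. Substitution gives
$$
R_1(t)=-B\bigl(J(\omega t)-\beta\omega J'(\omega t)\bigr).
$$

Suppose that $a>\theta\gamma$. Choose an integer $m\geq2$ with
$\gamma/(m-1)<a$, and define $J$ from the Fej\'er kernel by
$$
J(\sigma)=\frac1{m-1}
\Bigl(\frac1m\Bigl|\sum_{j=1}^me^{ij\sigma}\Bigr|^2-1\Bigr),
\qquad -\frac1{m-1}\leq J\leq1.
$$
As $\omega\downarrow0$, we have $B\to\gamma$ and $A\to+\infty$. The integral
in the definition of $p_1$ is a periodic function of $\omega t$ that
vanishes at least to third order at $0$. Its absolute value is thus at most
$C_m(1-\cos\omega t)$, and $p_1$ is a well for small $\omega$. Moreover,
$R_1(t)+\gamma J(\omega t)\to0$ uniformly. Since
$-\gamma J\leq\gamma/(m-1)<a$ and $\theta\gamma J\leq\theta\gamma<a$, the
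hypotheses of Lemma~\ref{lem:spike} hold for small $\omega$.

Suppose now that $a>2\sqrt\kappa$. Take $J=\cos$ and
$\omega^2=\gamma/\beta$. Then $p_1$ is a well, and $\gamma<\beta\kappa$
gives
$$
|R_1|\leq\frac{2\gamma}{\sqrt{1+\beta\gamma}}<2\sqrt{\gamma/\beta}
<2\sqrt\kappa<a.
$$
In both cases, Lemmas~\ref{lem:spike} and~\ref{lem:real} complete the proof.
\end{proof}

Let $\kappa_\theta$ be the supremum of the numbers $\kappa$ such that every
trajectory of \eqref{EH} converges, for all $\Hc$, $f$, and
$\theta$-symmetric $\phi$ satisfying Assumption~\ref{ass}.
Theorems~\ref{thm:sym} and~\ref{thm:sharp} immediately give the following
values.

\begin{corollary}
For all $\gamma,\beta>0$, one has $\kappa_0=\gamma/\beta$. If
$\beta\gamma\leq1$, then
$$
\kappa_\theta=(1+\theta)\,\frac\gamma\beta\qquad(0\leq\theta\leq1).
$$
If $\beta\gamma>1$, then
$\theta\sqrt{\kappa_\theta/(1+\theta)}\leq\beta\kappa_\theta-\gamma
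\leq2\sqrt{\kappa_\theta}$.
\end{corollary}

The dimension in Theorem~\ref{thm:sharp} cannot be bounded independently of
the parameters.

\begin{remark}
Let $\phi$ be finite and positively homogeneous on $\R^d$, and let $f$ have
quadratic growth. If $b$ is the centroid of $C=\partial\phi(0)$, the
classical Minkowski--Radon inequality gives $-(C-b)\subseteq d(C-b)$. Thus
$\phi-\ip b\cdot$ is a $(1/d)$-symmetric dry-friction potential. Replacing
$(f,\phi)$ by $(f+\ip b\cdot,\phi-\ip b\cdot)$ leaves \eqref{EH} unchanged.
By Theorem~\ref{thm:sym}, a periodic orbit therefore requires
$d\geq\min\{\gamma,\sqrt{\kappa/2}\}/a$, and this bound diverges as
$a\downarrow0$ with $\gamma$ and $\beta$ fixed.
\end{remark}

% ======================================================================
\section{Conclusion}

In the presence of dry friction, the explicit and implicit forms of
Hessian-driven damping have different global behavior. The implicit system
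converges for every $\beta$. The explicit system needs a restriction on the
negative curvature, and without one it can have stable oscillations. For
$\beta\gamma\leq1$, the admissible curvature is exactly $\gamma/\beta$ for
arbitrary friction and exactly $2\gamma/\beta$ for even friction. For
isotropic friction in dimension at least two, it is of order $1/\beta^2$.

Three points are not settled here. We have not determined the best constant
between $1$ and $C_0$ in the isotropic case, and our proof gives no
numerical value for $C_0$. For $\theta>0$, we have not decided the case of
equality $a=\theta\gamma$, nor found the exact threshold when
$\beta\gamma>1$. Finally, we do not know whether the periodic orbits of
Section~\ref{sec:sharp} can be made attracting.

% ======================================================================
\appendix
\section{Proof of the Approximation Lemma}
\label{app}

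\begin{proof}[Proof of Lemma~\ref{lem:spike}]
Since $R_1(0)+\beta p_1''(0)=a$, we can choose $0<c<p_1''(0)$ and
$\varepsilon>0$ such that $b=R_1(0)+\beta c$ satisfies
$$
b>0,\qquad b>\max R_1,\qquad b>\max(-\theta R_1)+\beta c\varepsilon.
$$

We first modify $p_1$ near the origin. There is an even function
$\Psi\in C_c^\infty(-2,2)$ with $\Psi(0)=0$ and $\Psi''\geq-\varepsilon$,
such that $\Psi''$ attains its maximum $1$ only at $0$, and
$\Psi^{(4)}(0)<0$. To obtain it, take for $\Psi''$ a narrow even bump of
height one, plus an even correction supported in $1<|\sigma|<2$ that
enforces $\int_0^2\Psi''=\int_0^2\sigma\Psi''=0$. The correction can be
taken to tend uniformly to zero with the width of the bump. Let also
$\Psi_1\in C_c^\infty(-2,2)$ coincide with
$(R_1'(0)-c)\sigma^3/(6\beta)$ near $0$. For small $\delta>0$, define the
$T$-periodic function $p_2$ by
$$
p_2(t)=p_1(t)-c\delta^2\Psi(t/\delta)+\delta^3\Psi_1(t/\delta)
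\qquad(|t|\leq T/2).
$$
We have $p_2(0)=p_2'(0)=0$ and $p_2''\geq p_1''(0)-c-O(\delta)>0$ on
$[-2\delta,2\delta]$. On the rest of the period, $p_2=p_1$. Hence $p_2$ is a
well.

The function $R_2=R[p_2,W_1]$ equals $R_1$ for $2\delta\leq|t|\leq T/2$. For
$|\sigma|\leq2$,
$$
R_2(\delta\sigma)=R_1(\delta\sigma)+\beta c\Psi''(\sigma)
-\delta\bigl(c\Psi'(\sigma)+\beta\Psi_1''(\sigma)\bigr)
+\delta^2\Psi_1'(\sigma).
$$
Thus $R_2(0)=b$, and $R_2'(0)=0$ by the choice of $\Psi_1$. As
$\delta\downarrow0$, the right-hand side converges in $C^2([-2,2])$ to
$R_1(0)+\beta c\Psi''$. This limit has a unique nondegenerate maximum at $0$
and is at least $R_1(0)-\beta c\varepsilon$. We can therefore fix $\delta$
so that $b-R_2$ is a well and $\max(-\theta R_2)<b$.

It remains to pass to trigonometric polynomials. For $N\geq3$, let $p$ be
the Fourier sum of $p_2$ of order $N$, and let
$$
W(t)=\cos\omega t+e^{-N}\sum_{j=2}^N\cos j\omega t.
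$$
As $N\to\infty$, the pair $(p,W)$ converges to $(p_2,W_1)$ in every $C^k$
norm. Add to $p$, in this order, multiples of $1$, $\sin\omega t$, and
$\sin^3\omega t$, so that $p(0)=0$, $p'(0)=0$, and $R[p,W]'(0)=0$. This is
possible because adding $\sin^3\omega t$ preserves the first two conditions
and changes $R[p,W]'(0)$ by $-6\beta\omega^3$. The three coefficients tend
to zero. Write $R=R[p,W]$. For large $N$, both $p$ and $R(0)-R$ are wells by
openness, and $R(0)>\max\{0,\max(-\theta R)\}$. This is \eqref{eq:Rcond}.
\end{proof}

\end{document}
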